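# A computational threshold for Bayesian precision matrix estimation in graphical Gaussian models with edge and vertex symmetries

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: The conjugate prior for a graphical Gaussian model with edge and vertex symmetries is the coloured $G$-Wishart, with shape $\delta$ and scale $D$. Massam, Li and Gao (2015) proposed a sampler for it and found its normalizing constant for several coloured trees. We determine how far such results can be extended, assuming $\mathrm{NP}\neq\mathrm{RP}$.

We first show that $\delta=2$ is the threshold for approximation. For $p$ vertices, positive definite $D$ and $\delta\ge 2-1/p$, sampling and approximating the mean and the normalizing constant take randomized polynomial time for every coloured graph. For each fixed rational $0<\delta<2$, all three tasks are intractable, even for proper priors on paths or cycles with a single vertex colour. The normalizing constant cannot then be approximated within a factor $e^{cp}$, nor the mean with normalized mean square error $c$, for some $c=c(\delta)>0$. Intractability persists in the window $2-p^{-\alpha}\le\delta<2$, for every $\alpha<1$.

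Second, for each fixed rational $\delta\geq2$, neither the normalizing constant nor the mean can be computed in time polynomial in the number of digits required, even for trees with two vertex colours.

## 1 Introduction

Let $G=(V,E)$ be a graph on $p$ vertices, and let $X\sim N(0,K^{-1})$ with $K_{ij}=0$ whenever distinct $i$ and $j$ are not adjacent. In the RCON models of Højsgaard and Lauritzen (2008), the vertices and edges are coloured, and entries of $K$ with the same colour are equal. The conjugate prior of Diaconis and Ylvisaker (1979) has density proportional to
$$|K|^{(\delta-2)/2}\exp\{-\tfrac12\operatorname{tr}KD\}.$$

Massam, Li and Gao (2015), henceforth MLG, named this prior the coloured $G$-Wishart. They proposed an independence Metropolis–Hastings sampler, intended for general coloured graphs and $\delta>0$. They tested it with $\delta=1$ and $\delta=3$ against exact means for coloured trees, stars and two small graphs, and they applied it to coloured cycles. Li, Gao and Massam (2020) used it in model search.

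Later work has enlarged the supply of exact formulas. Uhler, Lenkoski and Richards (2018) gave series for uncoloured graphs. Graczyk et al. (2022) treated complete graphs coloured by a permutation group. Chojecki et al. (2026) obtained product formulas for a class of coloured graphs that contains all decomposable graphs coloured by a permutation group. Two questions remain. Is there an efficient sampler for every proper coloured $G$-Wishart? Can its mean be computed exactly, at least for all coloured trees? Unless $\mathrm{NP}=\mathrm{RP}$, the answer to both is no. We know of no earlier hardness result for this family.

For $\delta\ge2$ the density is log-concave, so polynomial-time approximation follows from known algorithms. Our main result, Theorem 4.1, is that approximation becomes hard at every fixed $\delta\in(0,2)$. This already happens on a path with one vertex colour, although the uncoloured path has a closed form and an exact sampler. The priors we construct are proper, so the difficulty is not one of convergence.

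The reduction uses two old ideas: maximizing a convex function over a convex set is hard (Sahni, 1974), and large weights turn a gap in an optimization problem into a gap in a partition function (Luby and Vigoda, 1999). Talwar (2019) constructed a family of continuous densities with a sharp threshold for sampling. Here the density is prescribed and we may only choose the colouring. The work lies in encoding a Boolean formula by equalities between entries of a tridiagonal matrix, while keeping a negative power of its determinant integrable.

Section 2 defines the computational tasks. Section 3 gives the positive result and shows that the sampler of MLG does not attain it. Section 4 gives the lower bounds. References to MLG follow the numbering of the arXiv version.

## 2 Preliminaries

Let $\mathcal G$ be a coloured graph with $p$ vertices and $d$ colour classes, counting both vertex and edge classes. Let $P_{\mathcal G}$ be the cone of positive definite matrices that obey its zero and equality constraints. Write $\langle A,B\rangle=\operatorname{tr}AB$ and
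$$s=\frac{\delta-2}{2},\qquad \nu=ps+d,\qquad I_{\mathcal G}(\delta,D)=\int_{P_{\mathcal G}}|K|^{s}e^{-\langle K,D\rangle/2}\,dK,$$
where $dK$ is Lebesgue measure on the $d$ free entries. When this integral is finite, the normalized integrand is the $CG$-Wishart density. Throughout, $\delta>0$ and the positive definite matrix $D$ are rational. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry.

We consider three tasks for a randomized algorithm.

- **Sampling with error $\varepsilon$.** Output $\hat K$ that can be coupled with a $CG$-Wishart matrix $K$ so that $\|\hat K-K\|_\infty\le\varepsilon\|K\|_\infty$ with probability at least $1-\varepsilon$.
- **The mean with error $\varepsilon$.** With probability at least $3/4$, output $\hat K$ with $\|\hat K-E(K)\|^2\le\varepsilon\|E(K)\|^2$. This is the normalized mean square error of MLG.
- **The constant within a factor $\rho$.** With probability at least $3/4$, output a number between $I_{\mathcal G}(\delta,D)/\rho$ and $\rho I_{\mathcal G}(\delta,D)$.

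A task is *hard* on a class of inputs if a randomized polynomial-time algorithm for that class would give $\mathrm{NP}\subseteq\mathrm{BPP}$, or equivalently $\mathrm{NP}=\mathrm{RP}$. We use two published results.

**(A)** (Dyer, Frieze and Kannan, 1991; Lovász and Vempala, 2006, 2007.) Let $S\subset\mathbb R^n$ be a convex body given by a membership oracle, lying between known concentric balls of radii $r_0<r_1$. Let $f$ be log-concave on $S$, given by an evaluation oracle, with $f\geq e^{-b}\sup f$ on the smaller ball. Then one can sample from $f$ within total variation $\varepsilon$, and estimate $\int_Sf$ within a factor $1+\varepsilon$, in randomized time polynomial in $n$, $\log(r_1/r_0)$, $b$ and $1/\varepsilon$.

**(B)** (Feige, 1998, Proposition 2.1.2.) Consider 3-CNF formulas with $N$ variables, each occurring in exactly five of the $m=5N/3$ clauses. For some $\varepsilon_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those for which every assignment violates at least $\varepsilon_0m$ clauses. We call the latter *far from satisfiable*.

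## 3 The coloured $G$-Wishart distribution: sampling methods

### 3.1 Polynomial time above the threshold

**Theorem 3.1.** *For every coloured graph, every positive definite $D$ and every $\delta\ge2-1/p$, the $CG$-Wishart is proper. Sampling and the mean with error $\varepsilon$, and the constant within a factor $1+\varepsilon$, take time polynomial in the input length, $\delta$ and $1/\varepsilon$.*

**Proof.** We have $\nu\ge1/2$. Write $K=\xi U$, with $U$ in the slice $S=\{U\in P_{\mathcal G}:\langle U,D\rangle=1\}$. Then $\xi\sim\chi^2_{2\nu}$ is independent of $U$, and $U$ has density proportional to $|U|^s$ on $S$. Moreover $I_{\mathcal G}$ is an explicit multiple of $\int_S|U|^s$, and $E(K)=2\nu E(U)$. We may assume $d\geq2$, since otherwise $S$ is a point.

Let $\lambda$ be the smallest eigenvalue of $D$. On $S$ we have $\|U\|\le\operatorname{tr}U\le1/\lambda$. Points of the affine hull of $S$ within distance $1/(2\operatorname{tr}D)$ of $I/\operatorname{tr}D$ satisfy $U\succeq I/(2\operatorname{tr}D)$. For $s\ge0$, (A) therefore applies with $b=ps\log(2\operatorname{tr}D/\lambda)$. This gives the sampler and the constant.

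For the mean, take $U_1\in S$ and $t=1/(2\nu)$. Since $|(1-t)U+tU_1|\ge(1-t)^p|U|$, the set $(1-t)S+tU_1$ has probability at least $(1-t)^{\nu-1}\ge1/2$. On this set, $\operatorname{tr}U\ge t\operatorname{tr}U_1$. Hence
$$\sup_S\|U\|\le4\nu\sqrt p\,\|E(U)\|,\tag{1}$$
and an average of polynomially many approximate samples estimates $E(U)$ to the required accuracy.

Now let $-1/(2p)\le s<0$. The function $g(U)=|U|^{1/p}/\max_S|U|^{1/p}$ is concave, and the maximum can be approximated by convex optimization. Shrinking $S$ towards a maximizer shows that, under the uniform law,
$$P(g<t)\le1-(1-t)^{d-1}\le dt.$$
The weight $w=g^{ps}$ satisfies $1\le w\le g^{-1/2}$. Thus $E(w-\Lambda)_+\le d/\Lambda$ for $\Lambda\ge1$, and $E(w)\le1+d$. In particular the distribution is proper.

Truncating $w$ at $\Lambda=d/\varepsilon$ changes the integral by a relative amount at most $\varepsilon$, and the law by at most $\varepsilon$ in total variation. The truncated problem is solved by rejection from the uniform law, with acceptance probability at least $1/\Lambda$. Finally, the target density is at least $1/(1+d)$ times the uniform density, so (1) holds with $d(1+d)$ in place of $\nu$. ∎

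### 3.2 The Metropolis–Hastings sampler

The sampler of MLG does not achieve this bound, even on a model with a closed form.

**Proposition 3.1.** *Let $\mathcal G$ be the path $1-2-\cdots-p$, with one vertex colour and edges of different colours, and let $D=I$ and $\delta>0$. From any starting point, the total variation distance between the chain of MLG after $t$ steps and the $CG$-Wishart is at least*
$$1-\frac{2}{p\delta}-t\,P(\chi_1^2<2\delta)^{p-1}.$$

**Proof.** Write $K=\Psi^T\Psi$ with $\Psi$ upper triangular, and let $a$ be the common diagonal entry of $K$. Let $A$ be the event that $\Psi_{i,i+1}^2<2\delta$ for all $i$. Under the target, $pa\sim\chi^2_{p\delta}$ and $\Psi_{i,i+1}^2<a$. By Chebyshev's inequality, $A$ has probability at least $1-2/(p\delta)$.

The proposal draws the $\Psi_{i,i+1}$ as independent standard normals. The chain can reach a point of $A$ other than its starting point only if one of its $t$ proposals lies in $A$. ∎

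For $\delta<2$, the uniform ergodicity asserted in Section 3.2 of MLG can also fail. Take $p=2$ in the model above. The ratio of target to proposal is proportional to $\Psi_{22}^{\delta-2}e^{-\Psi_{22}^2/2}$, where $\Psi_{22}^2=\Psi_{11}^2-\Psi_{12}^2$. This is unbounded, so the chain is not geometrically ergodic (Mengersen and Tweedie, 1996, Theorem 2.1). The next section shows that, below $\delta=2$, no other sampler can be efficient in general.

## 4 Lower bounds for some special coloured graphs

The proofs for this section are collected in Appendix 1. When $0<\delta<2$, we write $\eta=-s=(2-\delta)/2\in(0,1)$.

### 4.1 The normalizing constant of a coloured path

Suppose that all vertices have the same colour. Write $K=aR$, where $R$ has unit diagonal and its free entries form $r\in\mathbb R^{d-1}$. If $\nu>0$, integration in $a$ gives
$$I_{\mathcal G}(\delta,D)=2^\nu\Gamma(\nu)\int_{R\succ0}|R|^s\langle R,D\rangle^{-\nu}dr,\qquad E(a\mid R)=\frac{2\nu}{\langle R,D\rangle}.\tag{2}$$

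A *word* is a sequence $w=(r_1,\dots,r_k)$. Its *block* $T(w)$ is the symmetric tridiagonal matrix of order $k+1$ with unit diagonal and off-diagonal entries $r_1,\dots,r_k$. The empty word gives a single vertex. Put
$$\Delta(w)=|T(w)|,\qquad\Pi(w)=\prod_j|r_j|.$$
When $T(w)\succ0$, let $\beta$ and $\gamma$ be the first and last diagonal entries of $T(w)^{-1}$, and let $\zeta$ be its corner entry. Define
$$\omega(w)=\Delta(w)^s\beta^{-1/2}\int_{-1}^1(1-\tau^2)^s\Big(\gamma+\frac{\zeta^2}{\beta}\,\frac{\tau^2}{1-\tau^2}\Big)^{-1/2}d\tau .$$
Set $\omega(w)=0$ if $T(w)$ is not positive definite. With $b(s)=\int_{-1}^1(1-\tau^2)^sd\tau$, the empty word has weight $b(s+\frac12)$.

We build a path by listing blocks and joining consecutive ones by an edge, called a *link*, which has a colour of its own.

**Proposition 4.1.** *Let the blocks be $T(w_1),\dots,T(w_q)$, with $w_1$ and $w_q$ empty, and let $t_2,\dots,t_q$ be the values of the links. For $s>-1$,*
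$$\int|R|^s\,\mathbf 1_{R\succ0}\;dt_2\cdots dt_q=b(s)\prod_{j=2}^{q-1}\omega(w_j).\tag{3}$$
*If $-1<s<0$ and $T(w)\succ0$, then*
$$\omega(w)\le b(s)\max\{\Delta(w),\Pi(w)\}^{-\eta}.\tag{4}$$
*If in addition $T(w)\succeq\theta I$ with $\theta>0$, then*
$$\omega(w)\ge\theta\,\Delta(w)^{-\eta}.\tag{5}$$

Inequality (4) is what makes our priors proper. Once the links are integrated out, a nearly singular block has bounded weight as long as its entries are not small.

### 4.2 The coloured path associated with a formula

Let $\varphi=(\sqrt5-1)/2$, so that $\varphi+\varphi^2=1$. Let $F$ be a 3-CNF formula with $N$ variables and $m\le2N$ clauses. To each of the $2N$ literals $\ell$ we assign an edge colour, whose value in $R$ is $x_\ell$. Given integers $M\ge10$ and $L\ge0$, the path $\mathcal G(F,M,L)$ is built from the following words.

- A *range word* $(x_\ell,x_\ell,x_\ell)$ for each literal $\ell$.
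- A *variable word* $(x_v,x_{\bar v},\dots,x_v,x_{\bar v})$ of length $2M$ for each variable $v$.
- A *clause word* $(x_{\ell_1},x_{\ell_2},x_{\ell_3},x_{\ell_1})$ for each clause $\ell_1\vee\ell_2\vee\ell_3$.
- $L+2$ empty words, two of which are placed at the ends.

For $\delta<2$, the variable word pushes $(|x_v|,|x_{\bar v}|)$ towards either $(\varphi,\varphi^2)$ or $(\varphi^2,\varphi)$. We read the larger value as "false". The clause word then forbids three false literals.

To make this precise, call $x$ *feasible* if all blocks are positive definite. An assignment *agrees* with $x$ if it makes $\ell$ false whenever $|x_\ell|\ge1/\sqrt3$. A variable $v$ is *undecided* if both $|x_v|$ and $|x_{\bar v}|$ are less than $1/\sqrt3$. Let $k(x)$ be the number of undecided variables.

For an assignment $\sigma$, put $x_\ell^\sigma=\varphi$ if $\ell$ is false and $x^\sigma_\ell=\varphi^2$ if $\ell$ is true. Define the box
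$$B_\theta(\sigma)=\{x:(1-2\theta)x^\sigma_\ell\le x_\ell\le(1-\theta)x^\sigma_\ell\ \text{ for all }\ell\}.$$

**Proposition 4.2.**

*(i) If $x$ is feasible, then $|x_\ell|<\varphi$ for all $\ell$, and $|x_v|+|x_{\bar v}|<1+1/(2M)$ for all $v$. Some assignment agrees with $x$, and every clause violated by such an assignment contains an undecided variable.*

*(ii) If $\sigma$ satisfies $F$ and $0<\theta<1/2$, then every block is $\succeq\theta I$ on $B_\theta(\sigma)$.*

Let $W(x)$ be the product of $\omega(w)$ over the nonempty words.

**Proposition 4.3.** *For each $\delta_0\in(0,2)$ there is $\mu_1$ with the following property. Let $\delta_0\le\delta<2$ and $\mu=\eta M\ge\mu_1$, and put $\theta=\mu^{-2}$ and $Z=\varphi^{-3\mu N}$. Then $W$ is bounded. For every $k\geq0$ and every satisfying assignment $\sigma$,*
$$\int_{k(x)\ge k}W\,dx\le Z\mu^{N}e^{-0.03\mu k},\qquad\int_{B_\theta(\sigma)}W\,dx\ge Z\mu^{-16N}.\tag{6}$$

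### 4.3 Paths and cycles with all vertices in one colour class

We can now state the main result.

**Theorem 4.1.** *For each $\delta_0\in(0,2)$ there are $c,C>0$ with the following property. Fix a rational $\delta\in[\delta_0,2)$. Consider coloured paths with one vertex colour, on which the $CG$-Wishart of shape $\delta$ is proper for every positive definite scale. The following tasks are hard.*

*(a) The constant within a factor $\exp\{c(2-\delta)p\}$, even when $D=I$ and every edge class has at most $C/(2-\delta)$ edges.*

*(b) Sampling with error $1/20$, under the same restrictions.*

*(c) The mean with error $c(2-\delta)$, even when $I\preceq D\preceq\frac{C}{2-\delta}I$.*

*The same holds for cycles in place of paths. It also holds if, for a fixed $\alpha\in(0,1)$, the shape is part of the input and is restricted to $2-p^{-\alpha}\le\delta<2$.*

Theorems 3.1 and 4.1 locate the threshold at $\delta=2$. They also show that the tractable window below it has width $p^{-1+o(1)}$.

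### 4.4 Trees with two vertex classes

MLG computed the mean exactly for trees with distinct vertex colours and one edge colour, and for two kinds of coloured stars. No efficiently computable formula can cover all coloured trees, even in the log-concave range.

**Theorem 4.2.** *Fix a rational $\delta\ge2$. Unless $\mathrm{NP}=\mathrm{RP}$, neither the constant within a factor $1+\varepsilon$ nor the mean with error $\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$. This holds even for trees with two vertex classes, one of them a single vertex, and for diagonal $D$ with entries in $[1,2]$.*

*Remark 1.* With $n\ge2$ observations and sample covariance $S$, the posterior has shape $\delta+n>2$, so Theorem 3.1 applies to it. The marginal likelihood, however, is $(2\pi)^{-np/2}I_{\mathcal G}(\delta+n,I+nS)/I_{\mathcal G}(\delta,I)$. Its numerator can be approximated. For $\delta<2$, Theorem 4.1(a) therefore makes the marginal likelihood hard to approximate within an exponential factor, for any sample of polynomial size with $n\ge 2$.

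*Remark 2.* On paths with $D=I$, both kinds of symmetry are needed. If all edges have different colours, scaling $K$ to unit diagonal and using (3) gives a product of gamma and beta functions. If all vertices have different colours, the Cholesky substitution in the proof of Theorem 4.1 of MLG leaves one univariate integral per edge class. Our bounds concern the worst case, and the constant $C$ is large. We do not know whether Theorem 4.1 holds with edge classes of size two.

## Appendix 1

### Proofs of Section 4

We use three elementary facts about blocks.

First, the smallest eigenvalue of $T(w)$ is $1-\varrho(w)$, where $\varrho(w)$ is the largest eigenvalue of the adjacency matrix of the path with weights $|r_j|$. The function $\varrho$ is homogeneous and nondecreasing in the $|r_j|$. For a constant word of length $k$ it equals $2|r|\cos\frac{\pi}{k+2}$.

Second, $\Delta$ is the product of the pivots $\pi_1=1$, $\pi_{j+1}=1-r_j^2/\pi_j$. On positive definite blocks it is therefore at most 1 and nonincreasing in each $|r_j|$.

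Third, $\beta,\gamma\ge1$ and $\beta\gamma\ge\zeta^2$, and the cofactor formula gives $|\zeta|=\Pi/\Delta$.

**Proof of Proposition 4.1.** Both sides of (3) vanish unless all blocks are positive definite, so assume that they are. Let $R_j$ be the leading submatrix formed by the first $j$ blocks, and let $u_j$ be the last diagonal entry of $R_j^{-1}$. Thus $u_1=1$.

The Schur complement of $R_{j-1}$ in $R_j$ is $T(w_j)-t_j^2u_{j-1}e_1e_1^T$. Put $\tau_j=t_j(u_{j-1}\beta_j)^{1/2}$. Given $R_{j-1}\succ0$, we have $R_j\succ0$ exactly when $|\tau_j|<1$. In that case the Sherman–Morrison formulas give
$$|R_j|=|R_{j-1}|\,\Delta(w_j)(1-\tau_j^2),\qquad u_j=\gamma_j+\frac{\zeta_j^2}{\beta_j}\,\frac{\tau_j^2}{1-\tau_j^2}.\tag{7}$$
The change of variables from $t$ to $\tau$ is triangular, with $dt=\prod_j(u_{j-1}\beta_j)^{-1/2}d\tau$. By (7), $u_j$ depends on $\tau_j$ alone, so the integral factorizes. The variable $\tau_j$ contributes $\omega(w_j)$ for $j<q$, and $\tau_q$ contributes $b(s)$. This proves (3).

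The bracket in the definition of $\omega$ lies between $\gamma$ and $\gamma/(1-\tau^2)$. Hence
$$b(s+\tfrac12)\,\Delta^s(\beta\gamma)^{-1/2}\le\omega\le b(s)\,\Delta^s(\beta\gamma)^{-1/2}.$$
For (4), use
$$(\beta\gamma)^{-1/2}\le\min\{1,\Delta/\Pi\}\le\min\{1,\Delta/\Pi\}^{\eta}.$$
For (5), use $\beta,\gamma\le1/\theta$ and $b(s+\frac12)\ge b(\frac12)>1$. ∎

**Proof of Proposition 4.2.** (i) A range word has $\varrho=|x_\ell|/\varphi$, so $|x_\ell|<\varphi$. For a variable word, the Rayleigh quotient of the constant vector gives
$$\varrho\ge\frac{2M}{2M+1}(|x_v|+|x_{\bar v}|),$$
which is the second bound. Since $1+1/(2M)\le1.05<2/\sqrt3$, at most one literal of each variable reaches $1/\sqrt3$. An agreeing assignment therefore exists.

Suppose that a violated clause has no undecided variable. Then its three literals all satisfy $|x_\ell|\ge1/\sqrt3$. Its word has $\varrho\ge(2/\sqrt3)\cos(\pi/6)=1$, which contradicts feasibility.

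(ii) Suppose that all entries of a clause word are at most $\varphi$ in absolute value, and that one of its literals has $|x_\ell|\le\varphi^2$. The word is then dominated entrywise by one of
$$(\varphi,\varphi,\varphi^2,\varphi),\qquad(\varphi,\varphi^2,\varphi,\varphi),\qquad(\varphi^2,\varphi,\varphi,\varphi^2).$$
The first has pivots $1,\varphi,\varphi^2,\varphi,\varphi^2$, and the second is its reversal. The third has pivots $1,\,0.854\ldots,\,0.552\ldots,\,0.309\ldots,\,0.527\ldots$ So the clause block is positive definite, with
$$\Delta\ge\varphi^6>1/20.\tag{8}$$

At $x^\sigma$, every clause word thus has $\varrho<1$. Every range word has $\varrho\le1$. Every variable word has $\varrho\le\varphi+\varphi^2=1$, by bounding row sums. Monotonicity and homogeneity give $\varrho\le1-\theta$ on the box. ∎

**Proof of Proposition 4.3.** Let $x$ be feasible. We bound $\max\{\Delta,\Pi\}$ from below for each word.

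A range word has $\Delta=1-3x_\ell^2+x_\ell^4\ge5/16$ if $|x_\ell|\le1/2$, and $\Pi\ge1/8$ otherwise. A clause word either satisfies (8) or has $\Pi\ge\varphi^8>1/50$. By (4), each range or clause word has weight at most $50\,b(s)$.

Consider a variable word, and put $y=|x_v|$, $y'=|x_{\bar v}|$ and $X=\max\{y,y'\}$. The three-term recurrence for tridiagonal determinants gives
$$\Delta_M=(1-y^2-y'^2)\Delta_{M-1}-y^2y'^2\Delta_{M-2},$$
with $\Delta_0=1$ and $\Delta_1=1-y^2-y'^2$. Thus $\Delta_M=\sum_{j=0}^M\lambda_+^j\lambda_-^{M-j}$, where
$$2\lambda_\pm=1-y^2-y'^2\pm\sqrt{(1-(y+y')^2)(1-(y-y')^2)}.$$
If $y+y'\le1$, both roots are nonnegative, and
$$\Big(\frac{1-y^2-y'^2}{2}\Big)^M\le\Delta_M\le(M+1)\lambda_+^M.\tag{9}$$

Define $h(X)=1/4$ for $X\le1/2$ and $h(X)=X(1-X)$ for $X\ge1/2$. If $y+y'\le1$, the smaller of $y,y'$ is at most $\min\{X,1-X\}$, so (9) gives $\Delta\ge h(X)^M$. If $y+y'>1$, then $\Pi=(yy')^M\ge h(X)^M$. By (4), in both cases
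$$\omega\le b(s)\,h(X)^{-\mu}.$$
The function $h$ is nonincreasing. Put
$$h_0=h(\varphi)=\varphi^3=0.23606\ldots,\qquad h_1=h(1/\sqrt3)=0.24401\ldots,$$
and note that $\log(h_1/h_0)>0.03$. We always have $h(X)\ge h_0$, and $h(X)\ge h_1$ if $v$ is undecided. There are at most $5N$ nonempty words, so
$$W(x)\le(50\,b(s))^{5N}\,Z\,e^{-0.03\mu k(x)}.$$
The feasible set has volume at most $4^N$, and $b(s)$ is bounded in terms of $\delta_0$. The first inequality in (6) follows for large $\mu$.

Now let $x\in B_\theta(\sigma)$. By Proposition 4.2(ii) and (5), every word has weight at least $\theta\Delta^{-\eta}\ge\theta$. For a variable word we have $1-2\theta\le y+y'\le1$ and $y^2+y'^2\ge(1-2\theta)^2(1-2h_0)$. Therefore
$$\lambda_+\le h_0+2\theta+\sqrt\theta\le h_0e^{13\sqrt\theta}.$$
Since $\mu\sqrt\theta=1$ and $(M+1)^\eta\le1+\mu$, inequality (9) gives $\Delta^{-\eta}\ge h_0^{-\mu}e^{-13}/(1+\mu)$. The box has volume $(\theta^2\varphi^3)^N$. Hence
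$$\int_{B_\theta(\sigma)}W\,dx\ge Z\Big(\frac{\varphi^3e^{-13}}{\mu^{14}(1+\mu)}\Big)^N,$$
which exceeds $Z\mu^{-16N}$ for large $\mu$. ∎

**Proof of Theorem 4.1.** In this proof, $c$ and $C$ denote positive constants that depend only on $\delta_0$. We may assume that the formulas are large.

*Choice of parameters.* Fix an integer $\mu_0\ge\mu_1$ such that, for all $\mu\ge\mu_0$,
$$0.007\sqrt\mu\ge17\log\mu+1,\qquad0.003\,\varepsilon_0\mu\ge17\log\mu+2\sqrt\mu+1.\tag{10}$$
Let $M=\lceil\mu_0/\eta\rceil$, so that $\mu_0\le\mu<\mu_0+1$. The path $\mathcal G(F,M,L)$ has
$$p=(2M+9)N+5m+L+2,\qquad d=5N+m+L+2.$$
For $L=0$, the number $\nu=d-\eta p$ is negative and at least $-(2\mu+21)N$. Each further empty word increases it by $1-\eta=\delta/2$. Take the least $L$ for which $\nu\ge\sqrt\mu N$. Then
$$\sqrt\mu N\le\nu\le2\sqrt\mu N,\qquad p\le CN/\eta.\tag{11}$$
The construction takes time polynomial in $N$, $1/\eta$ and the length of $\delta$.

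The function $W$ is bounded and has bounded support. Also $\nu>0$ and $\langle R,D\rangle\ge p\lambda_{\min}(D)$. By (2) and (3), the prior is proper for every positive definite $D$.

*(a)* Let $F$ be a formula as in (B). Each edge class has at most $M+13$ edges. By (2) and (3),
$$I_{\mathcal G}(\delta,I)=\Gamma(\nu)(2/p)^\nu\,b(s)\,b(s+\tfrac12)^L\int W\,dx,$$
and the factor in front of the integral is easy to approximate.

If $F$ is satisfiable, then $\int W\ge Z\mu^{-16N}$ by (6). If $F$ is far from satisfiable, Proposition 4.2(i) gives $k(x)\ge\varepsilon_0m/5=\varepsilon_0N/3$ for every feasible $x$. In either case, (6) and (10) give
$$\int_{k(x)\ge\varepsilon_0N/3}W\,dx\le Z\mu^Ne^{-0.01\varepsilon_0\mu N}\le Z\mu^{-16N}e^{-3N}.\tag{12}$$
An approximation within a factor $e^N$ therefore distinguishes the two cases. By (11), $N\ge c(2-\delta)p$.

*(b)* Use the same path, and let $F$ be satisfiable. The density of $x$ is proportional to $W$. By (6) and (12), $k(x)<\varepsilon_0N/3$ with probability at least $1-e^{-3N}$.

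Given the output $\hat K$ of a sampler, read one entry from each literal class. For each variable, declare false the literal whose entry is larger in absolute value. If $v$ is not undecided, then $|x_v|$ and $|x_{\bar v}|$ differ by more than $2/\sqrt3-1.05>1/10$. Since $\|K\|_\infty=a$, our assignment agrees with $x$ whenever $\|\hat K-K\|_\infty\le\|K\|_\infty/20$.

With probability at least $19/20-e^{-3N}$, this assignment therefore violates fewer than $\varepsilon_0m$ clauses. That can be checked, and it is impossible if $F$ is far from satisfiable.

*(c)* Start from a formula $F_0$ as in (B), with $m_0$ clauses. Introduce one new variable $z$ and, for each clause, a new variable $y$. Replace the clause $\ell_1\vee\ell_2\vee\ell_3$ by the two clauses
$$z\vee\ell_1\vee y,\qquad\bar y\vee\ell_2\vee\ell_3.$$
The new formula $F$ has $N=8m_0/5+1\le2m_0$ variables and $2m_0\le2N$ clauses. Every variable except $z$ occurs in at most five clauses. Setting $z$ true and every $y$ false satisfies $F$. If $F_0$ is satisfiable, then $F$ is also satisfiable with $z$ false. If $F_0$ is far from satisfiable, then every assignment with $z$ false violates at least $\varepsilon_0m_0$ clauses of $F$.

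Build the path for $F$ as above. Let $E_z$ be the edge class of the literal $z$, and let $n_z$ be its size. Then $n_z\ge2m_0\ge N\geq\eta p/C$. Put
$$D=I+\frac{p}{2n_z}\sum_{(i,j)\in E_z}(e_i-e_j)(e_i-e_j)^T.$$
We have $I\preceq D\preceq(1+2p/n_z)I$ and $\langle R,D\rangle=p(2-x_z)$. By (2), the density of $x$ is proportional to $W(x)(2-x_z)^{-\nu}$. The entries of $E(K)$ on $E_z$ equal $(2\nu/p)\kappa$, where
$$\kappa=E\Big(\frac{x_z}{2-x_z}\Big).$$

Suppose that $F_0$ is satisfiable. On the box of a satisfying assignment with $z$ false, $x_z\ge(1-2\theta)\varphi\ge0.61$. By (6), (10) and (11),
$$P(x_z\le0.6)\le\mu^{17N}(1.39/1.4)^\nu\le e^{-N}.$$
Hence $\kappa\ge3/7-2e^{-N}>0.428$.

Suppose that $F_0$ is far from satisfiable. If $x$ is feasible and $x_z\ge1/\sqrt3$, then $z$ is not undecided and every agreeing assignment makes it false. So $k(x)\ge\varepsilon_0m_0/5\ge\varepsilon_0N/10$. Comparing with the box of any satisfying assignment of $F$, on which $x_z>0$, we obtain
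$$P(x_z\ge1/\sqrt3)\le\mu^{17N}e^{-0.003\varepsilon_0\mu N}2^\nu\le e^{-N}.$$
Hence $\kappa\le1/(2\sqrt3-1)+e^{-N}<0.406$.

The matrix $E(K)$ has at most $3p$ nonzero entries. Each is at most $E(a)\le2\nu/p$ in absolute value. If $\hat K$ has error at most $\varepsilon$, then the average of its $2n_z$ entries on $E_z$, divided by $2\nu/p$, is within $\{3p\varepsilon/(2n_z)\}^{1/2}$ of $\kappa$. For $\varepsilon=c(2-\delta)$ with $c$ small, this is less than $0.01$, and the two cases are distinguished.

*Cycles.* Close the path by two new vertices of the common colour. Attach them to its two ends by edges with values $t$ and $t'$, and to each other by an edge with value $t''$. These three edges have new colours.

Let $\beta,\gamma,\zeta$ now refer to the inverse of the matrix $R$ of the whole path. The Schur complement of $R$ has diagonal entries $1-t^2\beta$ and $1-t'^2\gamma$, and off-diagonal entry $t''-tt'\zeta$. Integrating in $t''$, and then in $t$ and $t'$, multiplies $|R|^s$ by
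$$b(s)\,b(s+\tfrac12)^2(\beta\gamma)^{-1/2}.$$
Fix a feasible $x$ and give the links the density proportional to $|R|^s$. By (7), $\gamma=1/(1-\tau_q^2)$, where $\tau_q$ has density $(1-\tau^2)^s/b(s)$. Reversing the path shows that $\beta$ has the same law. Jensen's inequality gives
$$1\ge E(\beta\gamma)^{-1/2}\ge\exp E\log(1-\tau_q^2)\ge c.$$
So, up to a known factor, $W$ is replaced by a function between $cW$ and $W$. The last display in the proof of Proposition 4.3 shows that (6) survives after increasing $\mu_1$. The number $\nu$ increases by $3-2\eta$, and we choose $L$ accordingly. The rest of the argument is unchanged.

*The window.* Choose an integer $j$ with $\alpha(j+1)<j$, and take $\eta=N^{-j}$. The construction is still polynomial. By (11), $p\le CN^{j+1}$, so $2-\delta=2N^{-j}\le p^{-\alpha}$ for large $N$. ∎

**Proof of Theorem 4.2.** Here $s\ge0$, and constants may depend on $\delta$. Let $F$ be as in (B), and put $M=\lceil1000/\varepsilon_0\rceil$ and $\theta=\varepsilon_0/2000$. Start from the path $\mathcal G(F,M,0)$, and let $d_1$ be its number of colour classes.

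Add a vertex $o$ with a new colour, and join it to the last vertex of the path by an edge with a new colour and value $t$. For each literal $\ell$, attach to $o$ a leaf with the vertex colour of the path, using an edge of colour $\ell$. The result is a tree with $p=O(N)$ vertices. Let $D_y=I+ye_oe_o^T$ for $0\le y\le1$.

*An integral representation.* Let $aR$ be the submatrix of $K$ on the path, and let $u$ be the last diagonal entry of $R^{-1}$. Put $Q=\sum_\ell x_\ell^2$ and $p_0=p-1$. Then
$$|K|=a^{p_0}|R|\,(K_{oo}-aQ-t^2u/a).$$
Integrate in $K_{oo}$, $t$ and $a$, in that order. With $\nu'=p_0s+d_1+\frac12$ and $Y=Q/(p_0+Q)$, we obtain
$$H(y):=(1+y)^{(\delta+1)/2}\,\frac{I_{\mathcal G}(\delta,D_y)}{I_{\mathcal G}(\delta,I)}=E(1+yY)^{-\nu'}.\tag{13}$$
The expectation is for the density proportional to $|R|^su^{-1/2}(p_0+Q)^{-\nu'}$ on $\{R\succ0\}$. Note that $Q\le2\varphi^2N\le p_0$.

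*A gap in the moments of $Y$.* Let $X$, $h$, $h_0$ and $h_1$ be as in the proof of Proposition 4.3. For feasible $x$, the smaller of $|x_v|,|x_{\bar v}|$ is at most $\min\{X,\,1-X+1/(2M)\}$. Therefore
$$x_v^2+x_{\bar v}^2\le1-2h(X)+1/M.$$
If $F$ is far from satisfiable, at least $\varepsilon_0N/3$ variables are undecided. Since $2(h_1-h_0)>0.015$, we get
$$Q\le N(1-2h_0-0.004\,\varepsilon_0).$$
If $\sigma$ satisfies $F$, then on $B_\theta(\sigma)$,
$$Q\ge N(1-2\theta)^2(1-2h_0)\ge N(1-2h_0-0.002\,\varepsilon_0).$$
Let $Y_0$ and $Y_1$ be the values of $Y$ at these two bounds. Then $Y_0\ge c$ and $Y_1/Y_0\ge1+c$.

Suppose that $x\in B_\theta(\sigma)$ and that all links are at most $\theta/4$ in absolute value. Then $R\succeq(\theta/2)I$. This region has volume at least $e^{-Cp}$, and on it the unnormalized density is at least $(\theta/2)^{p_0s+1/2}(2p_0)^{-\nu'}$. The whole domain has volume at most $2^{d_1}$, and the unnormalized density never exceeds $p_0^{-\nu'}$. So the region has probability at least $e^{-Cp}$.

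We can therefore choose an integer $J=O(p)$ such that $E(Y^J)\ge10Y_0^J$ if $F$ is satisfiable, while $E(Y^J)\le Y_0^J$ if $F$ is far from satisfiable.

*The constant.* Put $y_1=1/\{40J(\nu'+J)\}$, and let $(\nu')_J$ be the rising factorial. By (13) and the mean value theorem for finite differences, there is $\xi\in[0,Jy_1]$ such that
$$\frac{1}{y_1^J(\nu')_J}\sum_{j=0}^J(-1)^j\binom Jj H(jy_1)=E\{Y^J(1+\xi Y)^{-\nu'-J}\}.$$
The right side lies between $\frac12E(Y^J)$ and $E(Y^J)$. The $J+1$ values $H(jy_1)$, each with error at most $(y_1Y_0/2)^J=2^{-O(p\log p)}$, therefore distinguish the two cases. An algorithm for the constant that is polynomial in $\log(1/\varepsilon)$ would supply them in polynomial time. Its failure probability can be made negligible by taking medians.

*The mean.* Differentiating (13) shows that, for the scale $D_y$,
$$E(K_{oo})=\frac{\delta+1}{1+y}-2g(y),\qquad g=H'/H.$$
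Also $\|E(K)\|\le E\langle K,D_y\rangle=2\nu$. An algorithm for the mean would thus give $g$ at rational points, to polynomially many digits.

On the complex disc $|y|\le\rho=1/(4\nu')$, we have $|\nu'\log(1+yY)|\le1/2$. Hence $\operatorname{Re}H>1/2$ and $|g|\le5\nu'$ there. The interval $[0,Jy_1]$ lies in $[0,\rho/10]$. By Cauchy's estimate, interpolating $g$ at $n$ equally spaced points of this interval has error at most $5\nu'9^{-n}$. Errors in the data are amplified by a factor at most $2^n$.

With $n=O(p\log p)$, we recover $H(jy_1)=\exp\int_0^{jy_1}g$ to the accuracy required above. ∎

## References

Chojecki, A., Graczyk, P., Ishi, H. and Kołodziejek, B. (2026). A new class of colored Gaussian graphical models with explicit normalizing constants. arXiv:2601.16945.

Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* 7, 269–281.

Dyer, M., Frieze, A. and Kannan, R. (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38, 1–17.

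Feige, U. (1998). A threshold of ln n for approximating set cover. *J. ACM* 45, 634–652.

Graczyk, P., Ishi, H., Kołodziejek, B. and Massam, H. (2022). Model selection in the space of Gaussian models invariant by symmetry. *Ann. Statist.* 50, 1747–1774.

Højsgaard, S. and Lauritzen, S. L. (2008). Graphical Gaussian models with edge and vertex symmetries. *J. R. Statist. Soc. B* 70, 1005–1027.

Li, Q., Gao, X. and Massam, H. (2020). Bayesian model selection approach for colored graphical Gaussian models. arXiv:2004.00764.

Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *Proc. 47th IEEE FOCS*, 57–68.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

Luby, M. and Vigoda, E. (1999). Fast convergence of the Glauber dynamics for sampling independent sets. *Random Structures Algorithms* 15, 229–241.

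Massam, H., Li, Q. and Gao, X. (2015). Bayesian precision matrix estimation for graphical Gaussian models with edge and vertex symmetries. arXiv:1506.04347.

Mengersen, K. L. and Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.* 24, 101–121.

Sahni, S. (1974). Computationally related problems. *SIAM J. Comput.* 3, 262–279.

Talwar, K. (2019). Computational separations between sampling and optimization. arXiv:1911.02074.

Uhler, C., Lenkoski, A. and Richards, D. (2018). Exact formulas for the normalizing constants of Wishart distributions for graphical models. *Ann. Statist.* 46, 90–118.
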